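# The oracle complexity of KKT points for upper-$\mathcal C^2$ objectives on boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many oracle calls are needed to find an $\varepsilon$-KKT point, in the sense of Clarke, of a $G$-Lipschitz upper-$\mathcal C^2$ function on a known box in $\mathbb R^n$. Suppose that the upper curvature $\rho$ and the diameter $D$ satisfy $\rho D\le G$, that $n$ is large, and that $\sqrt n\le G/\varepsilon\le 2^n$. The worst case over boxes and objectives is then $\exp(\Theta(\sqrt{n\ln(G/\varepsilon)}))$. The lower bound holds for concave piecewise affine objectives and randomized algorithms, even if it suffices to come within $D/10$ of such a point. The upper bound needs only function values, or unbiased subgradient samples with variance at most $G^2$. For large $G/\varepsilon$ and $n\ge(G/\varepsilon)^4$ we also obtain the lower bound $\exp(\Omega(G^2/\varepsilon^2))$, on problems where the step test of sequential quadratic programming is passed in $O(G^2/\varepsilon^2)$ iterations. Finally, an explicit index of the side lengths characterizes the families of boxes on which concave objectives have polynomial complexity.

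## 1. Introduction

This paper studies the cost of finding approximate Karush–Kuhn–Tucker (KKT) points of

$$\underset{x\in C}{\text{minimize}}\quad r(x),\tag{1.1}$$

where $C\subset\mathbb R^n$ is a box and $r$ is Lipschitz and upper-$\mathcal C^2$. Such objectives include concave functions and many expected recourse functions $r(x)=\mathbb E[R(x,\xi)]$.

Wang, Aravena and Petra [15] proposed a stochastic sequential quadratic programming (SQP) method for a class of problems that contains (1.1). They showed that, when the sampling variances are summable, its accumulation points are almost surely KKT points. Their first experiment measures progress by a KKT residual, and it is natural to ask for a rate in that residual.

Two neighboring cases suggest the rate $O(\varepsilon^{-2})$ with exact subgradients. It holds for smooth objectives on any convex compact set [13], and for upper-$\mathcal C^2$ objectives without constraints. With both nonsmoothness and constraints, however, the SQP step only bounds the sum of a subgradient at one iterate and a normal vector at the next.

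The same issue is familiar in difference-of-convex (DC) programming, where rates for two nonsmooth components use a modified stopping test [1, 4, 6]. Impossibility results are known for larger function classes. Kornowski and Shamir [11] proved that getting near an approximately stationary point of a Lipschitz function can take exponentially many queries, and Tian and So [14] gave related results for certain DC functions. Recent lower bounds for Goldstein stationarity include [10] and, for deterministic algorithms on boxes, [5]. These results do not impose the upper-$\mathcal C^2$ property, under which the unconstrained problem is easy.

We show that no polynomial rate for the KKT residual can be added to the results of [15], even after changing the algorithm. Let $G$ be the Lipschitz constant, $\rho$ the upper curvature and $D$ the diameter of $C$. For $\rho D\le G$, large $n$ and $\sqrt n\le G/\varepsilon\le2^n$, the worst-case complexity of (1.1) is

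$$\exp\Big(\Theta\big(\sqrt{n\ln(G/\varepsilon)}\big)\Big).\tag{1.2}$$

The hard objectives are concave, and the convex part of the problem is a box known in advance. The hard boxes necessarily have very unequal sides, but the aspect ratio does not decide the difficulty. The box with sides $2^{-i}$ has polynomial complexity, while the better scaled box with sides $2^{-i/\sqrt n}$ does not.

The proofs draw on several earlier ideas. Recursion over geometrically decreasing scales goes back to Klee and Minty [9]. Random directions that are revealed one at a time come from [12, 3]. A hidden path surrounded by a flow toward its start appears in [7, 8], and local search organized by scale is used in [2]. Our main task is to realize a recursive hidden path with a concave function that reuses its coordinates and has no spurious Clarke KKT points. This reuse produces the factor $\sqrt{\ln(G/\varepsilon)}$ in (1.2).

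Section 2 fixes the notation and the oracle model. Section 3 proves the lower bound, and Section 4 gives a matching algorithm. Section 5 treats a prescribed box, and Section 6 concludes.

## 2. Background and notations

We write $\|\cdot\|$ for the 2-norm, $\bar\partial r$ for the Clarke subdifferential and $N_C=\bar\partial i_C$ for the normal cone. The box $C$ has side lengths $b_1,\dots,b_n>0$, longest side $b$ and diameter $D$.

**Assumption 2.1.** The function $r:\mathbb R^n\to\mathbb R$ is $G$-Lipschitz, and for some $\rho\ge0$,

$$r(x')\le r(x)+g^T(x'-x)+\tfrac\rho2\|x'-x\|^2\qquad\text{for all }x,x'\in C,\ g\in\bar\partial r(x).\tag{2.1}$$

Concave functions satisfy (2.1) with $\rho=0$. A point $x\in C$ is an *$\varepsilon$-KKT point* if its *residual* satisfies

$$\operatorname{dist}\big(0,\bar\partial r(x)+N_C(x)\big)\le\varepsilon .$$

Complementarity is therefore exact, as in the error measure of [15, Section 6]. Throughout, $\Lambda=G/\varepsilon\ge1$.

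For lower bounds, an algorithm knows $C$, $G$ and $\varepsilon$, may be randomized, and may query any point of $\mathbb R^n$. A query returns the germ of $r$ at that point, which includes the exact value and the whole subdifferential. Queries are made in rounds, and each round may depend on all earlier answers. The output need not have been queried.

For comparison, consider SQP with exact subgradients and a constant coefficient $\alpha\ge\rho$, $\alpha>0$. Its step $d_k=x_{k+1}-x_k$ satisfies

$$g_k+\alpha d_k+v_k=0,\qquad g_k\in\bar\partial r(x_k),\quad v_k\in N_C(x_{k+1}).$$

By (2.1), the step decreases $r$ by at least $\frac\alpha2\|d_k\|^2$. Summation gives

$$\min_{k<T}\|g_k+v_k\|^2\le 2\alpha GD/T.\tag{2.2}$$

For concave $r$ and $\alpha=G/D$, the step test $\|g_k+v_k\|\le\varepsilon$ is thus passed within $\lceil2\Lambda^2\rceil$ iterations.

To describe the shape of a box, fix $Q\ge2$ and divide the coordinates into *scale classes*

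$$I_k=\{i:\ bQ^{-k-1}<b_i\le bQ^{-k}\},\qquad k=0,1,\dots$$

The *scale index* of $C$ is

$$\chi_Q(C)=\max_{k\ge0,\ \ell\ge1}\ \min\{\ell\ln Q,\ |I_k|,\dots,|I_{k+\ell-1}|\}.\tag{2.3}$$

It is large when many consecutive classes are all large. The square of the minimum in (2.3) is at most $\ell\ln Q$ times the size of the smallest of these $\ell$ classes. Hence

$$\chi_Q(C)\le\sqrt{n\ln Q}.\tag{2.4}$$

## 3. Lower bound with box constraint

### 3.1. Problem description

Fix integers $K\ge2$ and $L\ge1$, and set

$$M=600K,\qquad w=\lceil640L\ln K\rceil,\qquad \delta_h=\kappa^{h-L}\quad(0\le h\le L),$$

where $\kappa\ge M$ is a parameter. Each *height* $h$ has five blocks of variables $x^{h,0},\dots,x^{h,4}\in\mathbb R^w$. Put $y^{h,j}=\sqrt w\,x^{h,j}/\delta_h$, and let $C_0$ be the box on which every entry of $y$ lies in $[-1,1]$. Its diameter is less than $4.5$, and its dimension is

$$n_0=5w(L+1)\le6500L^2\ln K.\tag{3.1}$$

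Take the complete $K$-ary tree with its root at height $L$ and its leaves at height $0$. The children of a node $\tau$ are $\tau0,\dots,\tau(K-1)$. We attach to each node a linear function $q_\tau$ and a convex function $W_\tau$. They depend on vectors in $\{-1,1\}^w$, called *keys*.

A leaf has one secret key $u$, and

$$q_\tau=u^Ty^{0,3}/w,\qquad W_\tau=\delta_0(1+q_\tau).$$

A node $\tau$ at height $h\ge1$ has public keys $u_0=u_1=\mathbf 1$ and its own secret keys $u_2,\dots,u_{K+1}$. Their *correlations* are

$$p_a=u_a^Ty^{h,\,a\bmod3}/w\quad(0\le a\le K),\qquad p_{K+1}=q_\tau=u_{K+1}^Ty^{h,3}/w.$$

We suppress $\tau$ from the notation where possible. Let

$$e_a=1-p_a,\qquad s=\tfrac12(1+\mathbf 1^Ty^{h,4}/w),\qquad\psi(p,q)=\max\{0,\ p-\tfrac14,\ p+3q-1\}.$$

For $0\le a\le K-1$, put

$$\Delta_a=e_a+e_{a+1},\qquad X_a=W_{\tau a}/\delta_h+\psi(p_{a+2},q_{\tau a}).$$

Define $W_\tau$ as $\delta_h$ times the maximum of the following *pieces*:

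$$\begin{aligned}
B_0&=s,\qquad B_1=11s-5-\Delta_0,\\
F_0&=M(0.3-\Delta_0)-s+X_0,\\
F_a&=M(0.3-\Delta_a-2s)+6a+X_a&&(1\le a\le K-1),\\
H_a&=M(0.2-\Delta_a-s)-6a+p_{a-1}&&(1\le a\le K-1).
\end{aligned}\tag{3.2}$$

We call $B_0,B_1$ *base pieces* and $F_a,H_a$ *path pieces of index $a$*. A piece is *active* if it attains the maximum. The functions at the root are denoted by $W$ and $q$. The objective will equal $-W$ near $C_0$.

The design is as follows. The piece $F_a$ holds two blocks at the keys $u_a,u_{a+1}$ and exposes the child $\tau a$. When that child is finished, meaning $q_{\tau a}\ge\frac34$, the term $\psi$ drives the third block to the next key, overwriting an old one. Three blocks thus serve all $K$ children in turn, and the last key, on block 3, reports to the parent. The pieces $H_a$ remove the saddle points that would otherwise lie between the path and the base.

The function $\psi$ is nondecreasing in both arguments. On $[-1,1]^2$ it lies in $[0,3]$, and it is positive if $p>\frac14$ or $q\ge\frac34$. It vanishes when $p,q\le\frac14$. On $C_0$ we have $e_a\in[0,2]$ and $s\in[0,1]$, so induction on the height gives

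$$0\le X_a\le4,\qquad 0\le6a+X_a\le0.01M,\qquad 0\le W_\tau\le M\delta_h.\tag{3.3}$$

These bounds remain valid if some secret keys are replaced by $0$.

The keys are *separated* if, at every internal node, $u_i^Tu_j\le w/4$ whenever $0\le i<j\le K$ and $i\equiv j\pmod 3$.

### 3.2. Complexity analysis

We first record which pieces can be active.

**Lemma 3.1.** *At every $x\in C_0$ and every internal node, the following hold.*

1. *If a path piece of index $a$ is at least $B_0$, then $\Delta_a\le0.31$, and $s\le0.2$ when $a\ge1$. This remains true if some secret keys are $0$.*
2. *If the keys are separated, the indices of active path pieces differ by at most one.*
3. *Let $a\ge1$. If $F_a$ is active, then $s\le0.12$. If $H_a$ is active, then $s>0.1$ and $e_{a-1}\ge1/M$.*
4. *If $F_a$ is active and $a\le K-2$, then $e_{a+2}+s\ge1/M$.*
5. *If a base piece is active, then $\Delta_0\ge0.29$. If also $s\le0.12$, then $\Delta_a\ge0.05$ for all $a$.*

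*Proof.* Part 1 follows from $B_0\ge0$, (3.3) and $-6a+p_{a-1}<0$.

For part 2, let $a'\ge a+2$. The pairs $\{a,a+1\}$ and $\{a',a'+1\}$ are disjoint, but they contain indices $i$ and $j$ that are congruent modulo 3. Separation gives

$$p_i+p_j\le\|u_i+u_j\|_1/w=1+u_i^Tu_j/w\le\tfrac54.$$

Thus $\Delta_a+\Delta_{a'}\ge0.75$, and by part 1 the two indices cannot both be active.

For part 3, the quantity $F_a-H_a-M(0.1-s)=12a+X_a-p_{a-1}$ lies in $(0,0.02M)$. This gives both bounds on $s$. The bound on $e_{a-1}$ follows from

$$H_{a-1}-H_a\ge4-Me_{a-1}\quad(a\ge2),\qquad F_0-H_1\ge4-Me_0.$$

Part 4 follows from $0\ge F_{a+1}-F_a\ge2-M(e_{a+2}+2s)$.

If a base piece is active, every piece is at most $6$. Applying this to $F_0$ and $F_a$, with $M\ge1200$, proves part 5. ∎

Choosing one argument in every maximum in the definition of $W_\tau$ gives an affine function, called a *selection*. The function $W_\tau$ is the maximum of its selections. A selection is active at $x$ exactly when all its choices are active, and $\bar\partial W_\tau(x)$ is the convex hull of the gradients of the active selections. To exclude Clarke KKT points, we therefore need one direction that increases all active selections.

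**Lemma 3.2.** *Let the keys be separated, $x\in C_0$ and $q_\tau(x)<\frac34$. There is $d\ne0$, supported on heights at most that of $\tau$, such that $x+d\in C_0$, $q_\tau(x+d)\ge q_\tau(x)$, and every selection of $W_\tau$ active at $x$ increases along $d$ by at least $\|d\|/(16M^2)$.*

*Proof.* We use induction on the height $h$ of $\tau$. *Moving to a key* means setting the corresponding block of $y$ equal to that key. The *gain* of a piece is the least increase of its active selections, before multiplication by $\delta_h$. A feasible move of at most four blocks at height $h$ has length at most $4\delta_h$. For such a move it suffices that every active piece gains at least $1/(4M^2)$.

At a leaf, moving to its key increases $W_\tau$ by more than $\delta_0/4$. Now let $h\ge1$.

*Case A: a base piece is active.* We first move some of the blocks $0,1,2$ so that every active piece other than $B_0$ gains at least $1/M$.

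- Suppose some $F_j$ with $j\ge1$ is active. Then $s\le0.12$, so $B_1$ is inactive and every $\Delta_i\ge0.05$. Let $a\ge1$ be the largest active index, and move to $u_{a-1},u_a,u_{a+1}$. Every active path piece has index $i\in\{a-1,a\}$. It gains $M\Delta_i$ from its first term and loses at most $2$ from $\psi$ or $p_{i-1}$. Its gain is at least $0.05M-2\ge1$.
- Suppose no such $F_j$ is active, but some $H_a$ is. Take $a$ largest. Since $s\le0.2$, the piece $B_1$ is inactive. The only other possible active path piece is $H_{a-1}$, or $F_0$ if $a=1$. Move to $u_{a-1}$. Then $H_a$ gains $e_{a-1}\ge1/M$, and the other piece gains $Me_{a-1}$.
- Otherwise, $F_0$ is the only possible active path piece. Move to $u_0,u_1$. Then $F_0$ gains $M\Delta_0$, and $B_1$ gains $\Delta_0\ge0.29$.

If $B_0$ is inactive, we are done. If it is active, then $B_1\le B_0$ and $\Delta_0\le4$ imply $s\le0.9$. We can therefore also move block 4 toward $\mathbf 1$ so that $s$ rises by $1/(4M^2)$. Both base pieces gain at least this amount from that move, and each path piece loses at most $1/(2M)$. All total gains are at least $1/(4M^2)$.

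*Case B: no base piece is active and $s>0.1$.* Move block 4 to $-\mathbf 1$, so that $s$ becomes $0$. Every path piece gains more than $0.1$.

*Case C: no base piece is active and $s\le0.1$.* By Lemma 3.1, the active pieces are some $F_a$ and possibly $F_{a+1}$.

Suppose first that $\psi(p_{a+2},q_{\tau a})>0$. Then every active selection of this term has coefficient $1$ on $p_{a+2}$. If $a\le K-2$, move to $u_{a+2}$ and set $s$ to $0$. Both $F_a$ and $F_{a+1}$ gain at least $e_{a+2}+s\ge1/M$. If $a=K-1$, move to $u_{K+1}$. This increases $q_\tau$, and $F_a$ gains $1-q_\tau>\frac14$. None of the other moves at height $h$ changes $q_\tau$.

Suppose finally that $\psi(p_{a+2},q_{\tau a})=0$. Then $p_{a+2}\le\frac14$ and $q_{\tau a}<\frac34$. The first inequality gives $\Delta_{a+1}\ge\frac34$, so $F_a$ is the only active piece. Take the direction supplied by the induction hypothesis for $\tau a$. It leaves height $h$ unchanged and does not decrease $q_{\tau a}$, so no selection of $\psi(p_{a+2},q_{\tau a})$ decreases. Since $W_{\tau a}$ enters $\delta_hF_a$ with coefficient one, the required increase is inherited. ∎

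We next extend $-W$ so that infeasible queries give no advantage. For each internal node and each $a\ge1$, the closed set

$$\{x:\ p_{a+1}\le\tfrac14,\ \max(F_a,H_a)\ge B_0\}\tag{3.4}$$

misses $C_0$, by part 1 of Lemma 3.1. There are finitely many such sets as the secret keys range over $\{-1,1\}^w\cup\{0\}$. Hence we can fix $\theta\in(0,0.4]$, independent of the keys, such that all of them miss $C^+=(1+\theta)C_0$. Let $\Pi$ be the projection onto $C^+$, and define

$$r_0(x)=-W(\Pi x)-\gamma\|x-\Pi x\|_1,\qquad\gamma=4\kappa/\sqrt w.\tag{3.5}$$

**Lemma 3.3.** *The function $r_0$ is concave, piecewise affine and $G_0$-Lipschitz, where $G_0=9\kappa\sqrt{L+1}$. If the keys are separated, its residual is at least $1/(16M^2)$ at every $x\in C_0$ with $q(x)<\frac34$.*

*Proof.* A selection of $W$ follows one downward path in the tree. It depends on each block at height $h$ through at most one expression $u^Ty/w$ with $u\in\{-1,1\}^w$. The coefficient is at most $M\delta_h$ in absolute value, except on block 3, where it is at most $\delta_h+3\kappa\delta_h$. Hence $W$ is $\gamma$-Lipschitz in the 1-norm.

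For $x'\in C^+$ we have $\|x-x'\|_1=\|x-\Pi x\|_1+\|\Pi x-x'\|_1$. It follows that

$$-r_0(x)=\min_{x'\in C^+}\{W(x')+\gamma\|x-x'\|_1\}.$$

This function is convex, piecewise affine and $\gamma$-Lipschitz in the 1-norm, and $\gamma\sqrt{n_0}\le G_0$.

Near $C_0$ we have $r_0=-W$. With $d$ from Lemma 3.2, every $g\in\bar\partial r_0(x)$ and $v\in N_{C_0}(x)$ satisfy $(g+v)^Td\le-\|d\|/(16M^2)$. This bounds the residual. ∎

Number the secret keys recursively. The order at a node $\tau$ is

$$\text{keys of }\tau0,\ \ u_2,\ \ \text{keys of }\tau1,\ \ u_3,\ \ \dots,\ \ \text{keys of }\tau(K-1),\ \ u_{K+1},$$

where the keys of a child include those of its descendants. The key defining $q_\tau$ is last in the subtree of $\tau$. The counts satisfy $m_0=1$ and $m_h=K(m_{h-1}+1)$, so the total number $m$ obeys $K^L<m\le3K^L$. Let $W^{(k)}$ and $r_0^{(k)}$ be obtained by replacing all keys numbered above $k$ by $0$.

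**Lemma 3.4.** *If all keys numbered $k$ or higher have correlation below $\frac14$ at $\Pi x$, then $r_0=r_0^{(k)}$ near $x$.*

*Proof.* The hypothesis also holds after the replacement. We show by induction that $W_\tau=W_\tau^{(k)}$ near $\Pi x$ whenever the subtree of $\tau$ contains key $k$. This is immediate at a leaf.

At an internal node, choose $a$ such that key $k$ is $u_{a+2}$ or belongs to the subtree of $\tau a$. For $j>a$, the key $u_{j+1}$ is numbered at least $k$. Since $C^+$ misses the sets (3.4), the pieces $F_j,H_j$ are inactive near $\Pi x$ in both functions. Every remaining piece other than $F_a$ involves only public keys and keys numbered below $k$.

If key $k$ is $u_{a+2}$, then $F_a$ is also unchanged. Otherwise, both $p_{a+2}$ and $q_{\tau a}$ are below $\frac14$. The term $\psi$ in $X_a$ then vanishes locally in both functions, and the induction hypothesis applies to $W_{\tau a}$. The claim now follows from (3.5) and the continuity of $\Pi$. ∎

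**Lemma 3.5.** *Suppose that*

$$\Lambda>144\,\kappa M^2\sqrt{L+1}.\tag{3.6}$$

*Consider any randomized algorithm that uses at most $K^L$ rounds of at most $K^L$ queries. There are keys such that, for $r=(G/G_0)r_0$ on $C_0$, with probability at least $0.9$ its output is farther than $\frac12$ from every $\varepsilon$-KKT point.*

*Proof.* Draw the secret keys independently and uniformly, and fix the algorithm's random choices. Consider an auxiliary run in which round $t$ is answered using $(G/G_0)r_0^{(t)}$. Count the output as round $K^L+1\le m$. The points of round $t$ depend only on keys numbered below $t$.

For any such point $x$ and any key numbered at least $t$, Hoeffding's inequality bounds the probability of a correlation of at least $\frac14$ at $\Pi x$ by

$$\exp\big(-w/(32(1+\theta)^2)\big)\le e^{-w/64}\le K^{-10L}.$$

There are at most $(K^{2L}+1)m\le6K^{3L}$ such events. Separation involves at most $m^2\le5K^{3L}$ distinct inequalities, each failing with probability at most $K^{-10L}$. With probability at least $1-11K^{-7L}>0.9$, none of these events or failures occurs.

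In that case, Lemma 3.4 and induction on the rounds show that the true and auxiliary runs coincide. The output $\hat x$ satisfies $q(\Pi\hat x)<\frac14$. By Lemma 3.3 and (3.6), every $\varepsilon$-KKT point $x$ has $q(x)\ge\frac34$. Both $q$ and $\Pi$ are 1-Lipschitz, so $\|\hat x-x\|>\frac12$. Averaging over the algorithm's random choices yields one fixed set of keys with the stated property. ∎

The lower bound follows by choosing the parameters.

**Theorem 3.6.** *There are absolute constants $c,c_0>0$ with the following property. Let $n\ge c_0$, $c_0\le\Lambda\le2^n$ and $D>0$, and set*

$$T=\begin{cases}\exp\big(c\sqrt{n\ln\Lambda}\big),&\Lambda\ge\sqrt n,\\[2pt] \exp\big(c\min\{\Lambda^2,\sqrt n\}\big),&\Lambda<\sqrt n.\end{cases}$$

*There is a box $C\subset\mathbb R^n$ of diameter $D$ such that, for every randomized algorithm using at most $T$ rounds of at most $T$ queries, some concave, piecewise affine, $G$-Lipschitz objective has the following property. With probability at least $0.9$, the output is farther than $D/10$ from every $\varepsilon$-KKT point.*

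*Proof.* Take $\kappa=M$. If $\Lambda<\sqrt n$, let $K=2$ and $L=\lfloor c'\min\{\Lambda^2,\sqrt n\}\rfloor$. For small $c'$ and large $c_0$, we have $L\ge1$, $n_0\le n$ and (3.6).

If $\Lambda\ge\sqrt n$, let

$$K=\big\lfloor\min\{\Lambda^{1/9},e^{n/6500}\}\big\rfloor,\qquad L=\big\lfloor\sqrt{n/(6500\ln K)}\big\rfloor.$$

For large $c_0$, we have $K\ge2$, $L\ge1$ and $n_0\le n$. Also $\sqrt{L+1}\le n^{1/4}\le\Lambda^{1/2}$, so the right side of (3.6) is $O(\Lambda^{5/6})$ and (3.6) holds. Since $\ln\Lambda\le n$, we have $\ln K=\Omega(\ln\Lambda)$. Therefore $L\ln K=\Omega(\sqrt{n\ln\Lambda})$.

In both cases $K^L\ge T$ for small $c$, and Lemma 3.5 applies. Add $n-n_0$ coordinates on which $r$ does not depend, with sides short enough to keep the diameter below $5$. Finally, replace $C$ by $\lambda C$ and $r$ by $\lambda r(\cdot/\lambda)$ to obtain diameter $D$. This preserves residuals and Lipschitz constants. ∎

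**Remark 3.7.** For large $\Lambda$ and $n\ge\Lambda^4$, the bound is $\exp(\Omega(\Lambda^2))$. By (2.2), SQP passes its step test on the same problems within $\lceil2\Lambda^2\rceil$ iterations. It can therefore pass that test at a distance exceeding $D/10$ from every $\varepsilon$-KKT point. Larger samples cannot prevent this, because the oracle is already exact.

## 4. Upper bound by multiscale search

### 4.1. Algorithm description

Let $C$ be any box, and let Assumption 2.1 hold. Choose

$$Q\ge12n(G+\rho D)/\varepsilon,\qquad\chi=\chi_Q(C),\qquad P=Q^4e^{2\chi}.\tag{4.1}$$

Form a grid by dividing side $i$ into $\lceil Qb_i/b\rceil$ equal intervals of length $h_i$. Coordinates outside $I_0$ have only two grid values, and

$$\tfrac12\,bQ^{-k-1}<h_i\le b/Q\qquad(i\in I_k).\tag{4.2}$$

Set $k_0=0$, and let $k_1<k_2<\cdots$ list all $k\ge1$ with $|I_k|\le\chi$. The classes strictly between $k_j$ and $k_{j+1}$ all have more than $\chi$ elements. By (2.3), there are at most $\chi/\ln Q$ of them. Thus

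$$Q^{k_{j+1}-k_j}\le Qe^\chi.\tag{4.3}$$

Stage $j$ uses the coordinate set and threshold

$$J_j=\bigcup_{k_j\le k<k_{j+1}}I_k,\qquad\eta_j=G\sqrt n\,bQ^{-k_{j+1}-1}.$$

A *candidate* at $x$ is a grid point obtained by moving at most one coordinate in $J_j$ by one step and assigning arbitrary grid values to the coordinates in $I_{k_{j+1}}$. Enumerating this small class prevents later stages from undoing the work of stage $j$.

**Algorithm 1 (Multiscale search).**

1. Start at a vertex $x$ of $C$.
2. For each $j$ with $J_j\ne\emptyset$, in increasing order, repeat the following.
   - For every candidate $x'$, estimate $r(x')-r(x)$ with error at most $\eta_j/2$.
   - If some estimate is at most $-3\eta_j/2$, move to that candidate. Otherwise, end the stage.
3. Return the final point $x^*$.

### 4.2. Convergence analysis

**Lemma 4.1.** *Algorithm 1 makes fewer than $P$ estimates. Any two points $x,x'$ considered in stage $j$ satisfy $G\|x'-x\|\le\sqrt P\,\eta_j$.*

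*Proof.* Only sides of length at most $bQ^{-k_j}$ are used in stage $j$. By (4.3),

$$G\|x'-x\|\le G\sqrt n\,bQ^{-k_j}\le Q^2e^\chi\eta_j=\sqrt P\,\eta_j.$$

Each move decreases $r$ by at least $\eta_j$, so the stage has at most $Q^2e^\chi$ moves. There are at most $n$ stages, and at most $(2n+1)2^\chi$ candidates at each point. The total number of estimates is at most $6n^2Q^2e^{2\chi}$, which is at most $P/24$ because $Q\ge12n$. ∎

**Lemma 4.2.** *Every $g\in\bar\partial r(x^*)$ satisfies $\operatorname{dist}(-g,N_C(x^*))\le\varepsilon$.*

*Proof.* Fix $i\in J_j$, and let $x^j$ be the point at the end of stage $j$. Later stages change only classes numbered $k_{j+1}$ or higher, and $r(x^*)\le r(x^j)$.

Let $z$ be a grid neighbor of $x^*$ in coordinate $i$. Obtain $z'$ from $z$ by restoring the values of $x^j$ in all classes numbered above $k_{j+1}$. Then $G\|z-z'\|\le\eta_j$, and $z'$ is a candidate that was rejected at $x^j$. Hence

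$$r(z)\ge r(z')-\eta_j\ge r(x^j)-3\eta_j\ge r(x^*)-3\eta_j.$$

By (4.1) and (4.2), $3\eta_j\le\varepsilon h_i/(2\sqrt n)$ and $\rho h_i\le\varepsilon/\sqrt n$. Inequality (2.1) now gives

$$g^T(z-x^*)\ge-3\eta_j-\tfrac\rho2h_i^2\ge-\varepsilon h_i/\sqrt n.$$

Thus $g_i\ge-\varepsilon/\sqrt n$ unless $x_i^*$ is at its upper bound, and $g_i\le\varepsilon/\sqrt n$ unless it is at its lower bound. Summing the squared coordinate residuals proves the claim. ∎

The estimates can also be computed from stochastic subgradients alone.

**Assumption 4.3.** At any $x\in C$, one can draw independent samples of a jointly measurable vector $\bar g(x,\xi)$ whose mean $g$ lies in $\bar\partial r(x)$ and which satisfies $\mathbb E\|\bar g-g\|^2\le\sigma^2$.

**Theorem 4.4.** *Under Assumption 2.1, with the parameters (4.1), an $\varepsilon$-KKT point can be found deterministically from at most*

$$P=Q^4e^{2\chi_Q(C)}\le Q^4e^{2\sqrt{n\ln Q}}$$

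*exact function values. If Assumption 4.3 also holds and $\beta\in(0,1)$, such a point can instead be found with probability at least $1-\beta$ from at most $5(1+\sigma^2/G^2)P^3/\beta$ subgradient samples.*

*Proof.* The first claim follows from Lemmas 4.1 and 4.2 and (2.4).

For the second, let $x'=x+d$ be a candidate in stage $j$. The function $\varphi(t)=r(x+td)$ is Lipschitz. At any $t\in(0,1)$ where it is differentiable, applying (2.1) in the directions $\pm d$ shows that $\varphi'(t)=g^Td$ for all $g\in\bar\partial r(x+td)$.

Draw $U$ uniformly from $[0,1]$, and put $Y=\bar g(x+Ud,\xi)^Td$. Integration and Lemma 4.1 give

$$\mathbb E[Y]=r(x')-r(x),\qquad\mathbb E[Y^2]\le(1+\sigma^2/G^2)P\eta_j^2.$$

Average $\lceil4(1+\sigma^2/G^2)P^2/\beta\rceil$ independent copies. By Chebyshev's inequality, conditionally on the past, the error exceeds $\eta_j/2$ with probability at most $\beta/P$. Stop the algorithm after at most $P$ estimates. With probability at least $1-\beta$, all estimates are accurate, and Lemmas 4.1 and 4.2 apply. ∎

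**Corollary 4.5.** *Let $n$ be sufficiently large, $\sqrt n\le\Lambda\le2^n$ and $\rho D\le G$. Over boxes of diameter $D$ and objectives satisfying Assumption 2.1, the worst-case number of calls needed to find an $\varepsilon$-KKT point with probability at least $\frac12$ is $\exp(\Theta(\sqrt{n\ln\Lambda}))$. This holds for exact values, for the local oracle, and for the oracles of Assumption 4.3 with $\sigma\le G$.*

*Proof.* Theorem 3.6 gives the lower bound, since an exact subgradient oracle satisfies Assumption 4.3. For the upper bound, take $Q=24n\Lambda$ and $\beta=\frac12$ in Theorem 4.4. In the stated range, $\ln Q=O(\ln\Lambda)$ and $\ln\Lambda\le\sqrt{n\ln\Lambda}$. ∎

## 5. Applications to prescribed boxes

The scale index also gives a lower bound on a prescribed box, at a polynomially smaller tolerance than in (4.1).

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Let $C\subset\mathbb R^n$ be a box, and suppose that $Q\ge12n$, $\chi_Q(C)\ge3300\ln Q$ and $\varepsilon\le G/Q^6$. Any algorithm that finds an $\varepsilon$-KKT point on $C$ with probability at least $\frac12$, for every concave $G$-Lipschitz objective, needs at least $\exp(c\,\chi_Q(C))$ queries in the worst case.*

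*Proof.* Write $\chi=\chi_Q(C)$. Since $n\ge\chi$, the hypotheses imply $Q\ge1200$. Use the construction of Section 3 with

$$\kappa=Q,\qquad K=\lfloor Q/600\rfloor,\qquad L=\lfloor\chi/(3300\ln Q)\rfloor.$$

Then $M\le\kappa$, $5w\le\chi$ and $L+1\le\chi/\ln Q$. By (2.3), there are consecutive classes $I_k,\dots,I_{k+L}$, each containing at least $5w$ coordinates. Assign $5w$ coordinates from $I_{k+j}$ to height $L-j$.

Let $A:\mathbb R^n\to\mathbb R^{n_0}$ discard the other coordinates and map each selected side affinely and increasingly onto the corresponding side of $C_0$. All its slopes lie in $[\lambda,Q\lambda)$, where $\lambda=2Q^k/(b\sqrt w)$. Define

$$r(x)=\frac{G}{Q\lambda G_0}\,r_0(Ax).$$

This function is concave and $G$-Lipschitz. Normal cones of boxes are invariant under positive diagonal scaling. Hence the residual of $r$ at $x$ is at least $1/Q$ times that of $(G/G_0)r_0$ at $Ax$.

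An algorithm for $r$ with tolerance $\varepsilon$ therefore gives one for $(G/G_0)r_0$ with tolerance $Q\varepsilon$. Since $L+1\le Q$, we have

$$G/(Q\varepsilon)\ge Q^5>144Q^3\sqrt{L+1},$$

so Lemma 3.5 applies. Finally, $\ln K=\Omega(\ln Q)$ gives $L\ln K=\Omega(\chi)$. ∎

**Corollary 5.2.** *For a family of boxes, the following are equivalent.*

1. *For all concave $G$-Lipschitz objectives and all $0<\varepsilon\le G$, an $\varepsilon$-KKT point can be found with probability at least $\frac12$ using a number of queries polynomial in $n$ and $G/\varepsilon$.*
2. *The ratio $\chi_Q(C)/\ln Q$ is bounded over all boxes $C\subset\mathbb R^n$ in the family and all $Q\ge12n$.*

*Proof.* If the ratio is bounded, apply Theorem 4.4 with $Q=12n\Lambda$. If it is unbounded, apply Theorem 5.1 with $\Lambda=Q^6$. The resulting lower bounds exceed every fixed power of $Q$, while $n\Lambda\le Q^7$. ∎

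**Example 1.** If the ratio of the longest to the shortest side is $S$, then $\chi_Q(C)\le\ln(SQ)$. Cubes, and boxes with $S$ polynomial in $n$, therefore have polynomial complexity.

**Example 2.** If $b_i=2^{-i}$, every class has at most $1+\log_2Q$ elements. The complexity is polynomial, although $S=2^{n-1}$.

**Example 3.** Let $b_i=2^{-i/\sqrt n}$ and $Q=12n$. There are $\Theta(\sqrt n/\ln Q)$ consecutive classes, each with $\Theta(\sqrt n\ln Q)$ elements. Thus $\chi_Q(C)=\Theta(\sqrt n)$, and the tolerance $G/(12n)^6$ requires $\exp(\Omega(\sqrt n))$ queries. Here $S<2^{\sqrt n}$.

## 6. Conclusions

The asymptotic KKT guarantee for SQP with upper-$\mathcal C^2$ objectives has no general polynomial counterpart, either in the residual or in the distance to points with small residual. The obstruction already appears with exact information, a concave objective and bound constraints. For $\rho D\le G$, large $n$ and $\sqrt n\le G/\varepsilon\le2^n$, the worst-case complexity on boxes is (1.2). For concave objectives, the scale index identifies exactly which families of boxes have polynomial complexity.

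The constants have not been optimized, and the lower bounds concern exact complementarity. They do not rule out fast rates for relaxed tests such as (2.2). We have not determined the dependence on $n$ when $G/\varepsilon$ is fixed, nor a matching upper bound for general convex sets.
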